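\documentclass[10pt,reqno]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cx}{\mathfrak{c}}
\newcommand{\bD}{\bar D}
\newcommand{\bh}{\bar h}
\newcommand{\ff}{\mathbf{f}}

\title{The Joint Role of Width, Graph Size and Sample Size in the Generalization of Message Passing Neural Networks}
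\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform generalization error of Lipschitz message passing neural networks (MPNNs) when every class of graphs is sampled from a random graph model. For $m$ training graphs with $N$ nodes, networks of width $h$, and a latent space of dimension $D>2$, we show that the error within a class is at most of order
\[
\Big(\frac{\min\{h,m\}}{mN^2}\Big)^{\frac1{2D}}+\frac1{\sqrt N}\min\Big\{1,\frac{N^{D-2}}{m}\Big\}^{\frac1{2h}},
\]
up to a polylogarithmic factor in the second term. We complement this with lower bounds for integer $D\le h$. They match up to constants at every fixed width and, unless $m$ is superpolynomial in $N$, up to polylogarithmic factors when the width grows. Thus the effective sample size is the number $mN^2$ of node pairs, the width enters the sample complexity linearly, and the rate changes near $m=hN^{D-2}$. Dimensions $D\le2$, several classes and random graph sizes are also covered. Compared with the bound of Maskey, Levie, Lee and Kutyniok, we improve the exponent of $N$ and remove the exponential dependence on the number of classes. We also show that their stated rate $1/m$ for the squared error is false in general, and for $D\ge3$ we determine how large the graphs must be for it to hold.
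\end{abstract}

\section{Introduction}

Molecules, meshes and social networks are naturally stored as graphs, and message passing neural networks (MPNNs) are the standard way to learn from such data. In each layer of an MPNN, a node $i$ collects messages from its neighbors and updates its feature by
\[
\ff_i^{(t)}=\Psi^{(t)}\Big(\ff_i^{(t-1)},\ \mathbf{AGG}\big\{\Phi^{(t)}(\ff_i^{(t-1)},\ff_j^{(t-1)})\big\}_{j\in\mathcal N(i)}\Big).
\]
The same functions $\Phi^{(t)}$ and $\Psi^{(t)}$ are used throughout the graph. One large graph therefore tests them at many inputs, and it is natural to ask how many samples such a graph is worth.

We address this question for graph classification with mean aggregation. A training set $\mathcal T=(\mathbf x^g,\mathbf y^g)_{g=1}^m$ of labeled graphs is drawn i.i.d.\ from a distribution $\mu_{\mathcal G}$. For a loss $\Loss$, the empirical and expected risks of a network $\Theta$ are
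\[
R_{\rm emp}(\Theta)=\frac1m\sum_{g=1}^m\Loss(\Theta(\mathbf x^g),\mathbf y^g),\qquad
R_{\rm exp}(\Theta)=\E_{(\mathbf x,\mathbf y)\sim\mu_{\mathcal G}}\Loss(\Theta(\mathbf x),\mathbf y).
\]
Since the trained network depends on $\mathcal T$, we study the \emph{uniform generalization error}
\begin{equation}\label{eq:GE}
GE=\sup_\Theta|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)|.
\end{equation}

Maskey, Levie, Lee and Kutyniok \cite{MLLK22} proposed to model each of $\Gamma$ classes by a random graph model on a space of dimension $D$, and to take the supremum over all MPNNs with Lipschitz message and update functions. For graphs with $N$ nodes, their main result \cite[Theorem 3.3]{MLLK22} states that
\begin{equation}\label{eq:old}
\E[GE^2]\lesssim\frac{2^\Gamma}{m}+\frac{2^\Gamma}{m}\cdot\frac{\log N}{N^{1/(D+1)}},
\end{equation}
with no dependence on the width. We keep their model and their hypothesis class, and determine how $GE$ depends on $m$, $N$ and the width together. The decay in $N$ turns out to be faster than in \eqref{eq:old}. The decay in $m$ is slower, and it depends on the width.

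\subsection{Scope of the Model}

Graphs in this model are dense and weighted. Their nodes are independent points of a metric space, and the edge weights and node features are Lipschitz functions of these points. The hypothesis class is nonparametric: we restrict only the depth, the feature dimensions and the Lipschitz constants. Our upper bounds therefore hold for every parametrization of the message and update functions that respects these restrictions. Our lower bounds concern the uniform error \eqref{eq:GE}. A particular training algorithm may do better.

\subsection{Related Work}

Parametric graph networks have been analyzed through the VC dimension \cite{STH18}, Rademacher complexity \cite{GJJ20} and PAC-Bayesian methods \cite{LUZ21}. These bounds do not improve as the graphs grow. Covering arguments on spaces of graphs give distribution-free bounds for Lipschitz MPNNs \cite{Lev23,RJL24,AGL26}, which likewise do not exploit the graph size.

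The closest works are \cite{MLLK22} and its extension \cite{MKL25} to sparse and noisy graphs. Both state bounds of the form \eqref{eq:old}. A \emph{fixed} network converges to its continuous limit at essentially the rate $N^{-1/2}$ \cite{KBV20,CKTV24}. Rates $N^{-1/D}$ for networks that are Lipschitz in a Wasserstein metric appear in the theory of size generalization \cite{LMDV25,LC26}. Node-level generalization from one graph is studied in \cite{KV26}, and uniform errors of Lipschitz functions on weighted multisets in \cite{KM26}. We know of no earlier matching upper and lower bounds in $m$, $N$ and the width.

Our proofs use several known ideas. Multiscale partitions, and lower bounds by distance functions to the sample, go back to Dudley \cite{Dud69}; see also \cite{WB19}, and \cite{FG15} for the decomposition into dyadic shells. Approximation by unions of subspaces and its relation to entropy are due to Temlyakov \cite{Tem13}. Our estimate for sums of sets is modeled on the theory of entropy of convex hulls \cite{CKP99}. Discretizing the outer Lipschitz function of a composition appears in \cite{GRS18}. We match nodes across graphs by hashing with linear probing \cite{Knu98}.

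\subsection{Main Contributions}

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
Let $D>2$, let all graphs have $N$ nodes, and put $m'=m/\Gamma$. For Lipschitz MPNNs of width $h$,
\[
\big(\E[GE^2]\big)^{1/2}\lesssim\sqrt{\frac{\Gamma-1}{m}}+\Big(\frac{\min\{h,m'\}}{m'N^2}\Big)^{\frac1{2D}}+\frac{\Lambda}{\sqrt N}\min\Big\{1,\frac{N^{D-2}}{m'}\Big\}^{\frac1{2h}} .
\]
The implicit constant does not depend on $h$. The factor $\Lambda$ is polylogarithmic in $hm$, and bounded when $h$ is fixed. Up to a factor of the same kind, neither of the last two terms can be improved.
\end{theorem}

The second term arises because a message function sees \emph{pairs} of nodes. The training set contains $mN^2$ pairs in a space of dimension $2D$, and each of the $h$ message channels can memorize its own share of them. The third term arises because hidden features fluctuate at scale $N^{-1/2}$. Below this scale, the input of a later message function has dimension $2h$ rather than $2D$.

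The main difficulty is to show that deeper networks can do no more than this. The pairs within a graph are strongly dependent, and the input of each layer depends on all earlier layers. We assign the nodes of every graph to $O(N)$ slots, so that a given slot sees few latent positions over the whole dataset. We then propagate a complexity measure through the network, one slot or pair of slots at a time.

\section{Preliminaries}

Feature spaces carry the norm $\|\cdot\|_\infty$, and Lipschitz constants refer to this norm. A weighted graph $G$ on $N$ nodes has weights $w_{ij}\ge0$ and degrees $\dd_i=\sum_jw_{ij}$. A graph signal $\ff$ assigns a vector $\ff_i\in\R^{F_0}$ to each node. The definitions in this section are those of \cite{MLLK22}.

\subsection{Message Passing Graph Neural Networks}

\begin{definition}
An MPNN $\Theta$ with $T$ layers consists of message functions $\Phi^{(t)}:\R^{2F_{t-1}}\to\R^{H_{t-1}}$ and update functions $\Psi^{(t)}:\R^{F_{t-1}+H_{t-1}}\to\R^{F_t}$, $t=1,\dots,T$. Its \emph{width} is the largest of the dimensions $F_0,\dots,F_T,H_0,\dots,H_{T-1}$. On a graph with signal $\ff^{(0)}=\ff$ it computes
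\[
\mathbf m_i^{(t)}=\sum_j\frac{w_{ij}}{\dd_i}\Phi^{(t)}(\ff_i^{(t-1)},\ff_j^{(t-1)}),\qquad
\ff_i^{(t)}=\Psi^{(t)}(\ff_i^{(t-1)},\mathbf m_i^{(t)}),
\]
and returns the pooled output $\Theta_G^P(\ff)=\frac1N\sum_i\ff_i^{(T)}$.
\end{definition}

\subsection{Random Graph Models}

\begin{definition}
A \emph{random graph model (RGM)} consists of a metric space $(\chi,d)$ with a Borel probability measure $\mu$, a kernel $W:\chi^2\to[0,\infty)$, and a signal $f:\chi\to\R^{F_0}$. A graph with $N$ nodes is drawn from it by sampling $X_1,\dots,X_N$ i.i.d.\ from $\mu$ and setting $w_{ij}=W(X_i,X_j)$ and $\ff_i=f(X_i)$.
\end{definition}

\subsection{Continuous Message Passing Neural Networks}

Let $\dd_W(x)=\int W(x,y)\,d\mu(y)$. An MPNN acts on an RGM by $f^{(0)}=f$ and
\[
M^{(t)}(x)=\int\frac{W(x,y)}{\dd_W(x)}\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)d\mu(y),\qquad
f^{(t)}(x)=\Psi^{(t)}\big(f^{(t-1)}(x),M^{(t)}(x)\big).
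\]
Its pooled output is $\Theta_W^P(f)=\int f^{(T)}d\mu$.

\subsection{Data Distribution for Graph Classification Tasks}

Each class $j=1,\dots,\Gamma$ has its own RGM $(W^j,f^j)$ on its own space. A sample from $\mu_{\mathcal G}$ has label $j$ with probability $\gamma_j$ and an independent size $N\sim\nu$. Its graph is then drawn from the $j$-th RGM. For $2^b\le N<2^{b+1}$ we write $\nu_N=\nu([2^b,2^{b+1}))$, the probability of the dyadic range of sizes that contains $N$.

\section{Convergence and Generalization of MPNNs}

We impose the regularity assumptions of \cite[Appendix A]{MLLK22} on every RGM, with common constants.

\begin{assumption}\label{ass}
The space $\chi$ is compact, has diameter at most $1$, and can be covered by $C_\chi\varepsilon^{-D}$ balls of radius $\varepsilon$ for all $0<\varepsilon\le1$. The kernel is bounded and $L_W$-Lipschitz in each variable. For all $x$ we have $\dd_W(x)\ge\dd_{\min}>0$ and $W(x,x)\ge W_{\rm diag}>0$. The signal is $L_f$-Lipschitz.
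\end{assumption}

Fix $T\ge1$, $L\ge1$ and an integer $h\ge2$. Let $\Lip_L(h)$ be the set of $T$-layer MPNNs of width at most $h$ whose message and update functions are $L$-Lipschitz. All suprema over $\Theta$, including \eqref{eq:GE}, are taken over this class. It contains the class $\Lip_{L,B}$ of \cite{MLLK22} with the same dimensions, in which the values $\|\Phi^{(t)}(0,0)\|_\infty$ and $\|\Psi^{(t)}(0,0)\|_\infty$ are also bounded by $B$.

Throughout, $C$ denotes a constant that depends only on $T$, $L$, $\|W\|_\infty$ and the constants in Assumption~\ref{ass}. Its value may change from line to line. It does not depend on $m$, $N$, $h$, $\Gamma$ or $\nu$.

Put $\bD=\max\{D,2\}$. Let $\lambda_N=\log(eN)$ if $D=2$, and $\lambda_N=1$ otherwise. For $x>0$ define
\begin{equation}\label{eq:rho12}
\rho_1(x,N)=N^{-1/\bD}\min\Big\{1,\frac hx\Big\}^{\frac1{2\bD}},\qquad
\rho_2(x,N)=N^{-1/2}\min\Big\{1,\frac{N^{\bD-2}}x\Big\}^{\frac1{2h}}.
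\end{equation}

\subsection{Convergence}

The first result bounds the distance to the continuous network, both for one graph and on average over a dataset.

\begin{theorem}\label{thm:conv}
Let $(G_g,\ff^g)$, $g=1,\dots,m$, be drawn independently from one RGM, with given sizes in $[N,2N)$. Then
\begin{align}
\E\sup_\Theta\big\|\Theta^P_{G_1}(\ff^1)-\Theta_W^P(f)\big\|_\infty^2&\le C\lambda_N^2N^{-2/\bD},\label{eq:conva}\\
\E\sup_\Theta\frac1m\sum_{g=1}^m\big\|\Theta^P_{G_g}(\ff^g)-\Theta_W^P(f)\big\|_\infty&\le C\lambda_N\bigg(\rho_1(m,N)+\sqrt{\frac{\log(eh)}N}\bigg).\label{eq:convb}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:conv}.

\paragraph{Comparison with other convergence results}
Inequality \eqref{eq:conva} improves the rate $N^{-1/(D+1)}\log N$ of \cite[Theorem 3.1]{MLLK22}. It follows from Wasserstein stability, in the spirit of \cite{LMDV25}, and we regard it as a preliminary. The new phenomenon is \eqref{eq:convb}. A network tailored to one graph can deviate from its limit by $N^{-1/D}$, but for $D>2$ a single network of moderate width $h$ cannot do so on many more than $h$ graphs at once.

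\subsection{Generalization}

Let the loss $\Loss:\R^{F_T}\times\{1,\dots,\Gamma\}\to[0,\|\Loss\|_\infty]$ be $L_\Loss$-Lipschitz in its first argument. Set
\[
\Lambda=\sqrt{\log(eh)}+\min\{h,\log(em)\}^{2T+2}
\]
and
\begin{equation}\label{eq:rho}
\rho(x,N)=\lambda_N\bigg(\rho_1(x,N)+\min\bigg\{\Lambda\,\rho_2(x,N),\ \sqrt{\frac{\log(eh)}{N}},\ N^{-1/\bD}\bigg\}\bigg).
\end{equation}

\begin{theorem}\label{thm:main}
If all graphs have $N$ nodes, then
\begin{equation}\label{eq:mainfixed}
\E[GE^2]\le\frac{(\Gamma-1)\|\Loss\|_\infty^2}{2m}+CL_\Loss^2\,\rho\Big(\frac m\Gamma,N\Big)^2 .
\end{equation}
For an arbitrary size distribution $\nu$,
\begin{equation}\label{eq:maingeneral}
\E[GE^2]\le\frac{(\Gamma-1)\|\Loss\|_\infty^2}{2m}+\frac{CL_\Loss^2}{m}\E_{N\sim\nu}\big[\lambda_N^2N^{-2/\bD}\big]+CL_\Loss^2\Big(\E_{N\sim\nu}\,\rho\Big(\frac{m\nu_N}\Gamma,N\Big)\Big)^2 .
\end{equation}
\end{theorem}

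The proof is in Appendices \ref{app:prep}--\ref{app:main}. The lower bounds already hold for one class, complete graphs and two layers.

\begin{theorem}\label{thm:lower}
Let $D\ge1$ be an integer, $T\ge2$, $h\ge\bD$ and $\bh=\min\{h,m\}$. Let $\chi=[0,\frac13]^D\cup[\frac23,1]^D$ with the maximum metric and the uniform measure. Let $W\equiv1$, $f(x)=x$, $\Gamma=1$ and $\Loss(z)=\min\{|z|,1\}$ for $z\in\R$, and let all graphs have $N$ nodes. There is $c=c(D)>0$ such that the following hold for \emph{every} training set of size $m$.
\begin{enumerate}[(a)]
\item If $\log(e\bh)\le N/32$, then $GE\ge c\,\big(\bh/(mN^2)\big)^{1/(2D)}$.
\item If $\min\{h,\log(em)\}\le c\sqrt N$, then $GE\ge c\,\min\{h,\log(em)\}^{-3/2}\rho_2(m,N)$.
\end{enumerate}
The networks that attain these bounds belong to $\Lip_{1,1}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The two theorems together give the following rates.

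\begin{corollary}\label{cor:sharp}
In the setting of Theorem \ref{thm:lower}, let $D\ge3$ and $\mathcal E=(\E[GE^2])^{1/2}$.
\begin{enumerate}[(i)]
\item \emph{Fixed width.} For $N\ge N_0(D,h)$ and all $m$, with constants depending only on $D,T,L,h$,
\[
\mathcal E\asymp\begin{cases}(mN^2)^{-1/(2D)},&m\le N^{D-2},\\[2pt] N^{-1/2}(N^{D-2}/m)^{1/(2h)},&m\ge N^{D-2}.\end{cases}
\]
\item \emph{Growing width.} If $N\ge N_0(D)$ and $m\le\bh N^{D-2}/\log^D(e\bh)$, then $\mathcal E\asymp(\bh/(mN^2))^{1/(2D)}$, with constants independent of $h$.
\item \emph{All regimes.} If $N\ge N_0(D)$ and $\min\{h,\log(em)\}\le c\sqrt N$, then $\mathcal E$ equals $\rho_1(m,N)+\rho_2(m,N)$ up to a factor $C\log^{2T+2}(ehm)$.
\item \emph{Threshold for the rate $1/m$.} If $N^2\ge\bh\,m^{D-1}$, then $m\mathcal E^2\le C$. Conversely, if $\log(e\bh)\le N/32$, then $m\mathcal E^2\ge c^2(\bh\,m^{D-1}/N^2)^{1/D}$.
\end{enumerate}
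\end{corollary}

\begin{proof}
The bound in Theorem \ref{thm:lower}(a) is $c\rho_1$, so (iii) follows from the two theorems. For fixed $h$ they give $\mathcal E\asymp\rho_1+\rho_2$. Since $(mN^2)^{-1/(2D)}=N^{-1/2}(N^{D-2}/m)^{1/(2D)}$ and $h\ge D$, this is (i).

For (ii) and (iv), note that $\rho\le2\rho_1$ if $h\ge m$, and that $m\rho_1^2=(\bh m^{D-1}/N^2)^{1/D}$. If $h<m$, the hypothesis of (ii) says that $\sqrt{\log(eh)/N}\le\rho_1$. The hypothesis $N^2\ge hm^{D-1}$ of (iv) gives $\log(eh)/N\le\log(eh)/(m\sqrt h)\le C/m$.
\end{proof}

\begin{remark}
For fixed $h$ and $D=1$, the same theorems give $\mathcal E\asymp N^{-1/2}m^{-1/(2h)}$ for $N\ge N_0(h)$. For $D=2$ this holds up to the factor $\lambda_N$. In the range of Corollary \ref{cor:sharp}(ii) with $m\ge h$, error of order $\varepsilon$ is reached exactly when $mN^2\asymp h\,\varepsilon^{-2D}$. In that range, doubling the size of the graphs has the same effect on the rate as quadrupling their number.
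\end{remark}

\begin{table}[t]
\centering
\caption{Bounds on $\E[GE^2]$ for graphs with $N$ nodes and $D>2$, with constants omitted. The last column is written for $\Gamma=1$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
&Class term&Within-class term\\
\midrule
Stated in \cite{MLLK22,MKL25} (false in general)&$2^\Gamma/m$&$m^{-1}N^{-\frac1{D+1}}\log N$\\[3pt]
Implied by \cite[Theorem 3.1]{MLLK22}&$\Gamma/m$&$N^{-\frac1{D+1}}\log N$\\[3pt]
Theorem \ref{thm:main}, any width&$(\Gamma-1)/m$&$N^{-\frac2D}$\\[3pt]
Theorem \ref{thm:main}, width $h\le m$&$(\Gamma-1)/m$&$\big(\frac h{mN^2}\big)^{\frac1D}+\frac{\Lambda^2}N\min\big\{1,\frac{N^{D-2}}m\big\}^{\frac1h}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with other generalization bounds}
Theorem \ref{thm:lower} contradicts \eqref{eq:old}. For $D=h=3$ and any fixed $N\ge100$, part (a) gives $GE^2\gtrsim m^{-1/3}$, while \eqref{eq:old} is $O(1/m)$. For scalar signals, part (b) with $D=1$, $h=2$ and large fixed $N$ gives $GE^2\gtrsim m^{-1/2}$. Since $W\equiv1$, Bernoulli sampling of the edges produces the same graphs. The examples therefore also apply to the main theorem in the arXiv version of \cite{MKL25}, with zero noise and no sparsification.

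The proof of \eqref{eq:old} replaces the expected supremum of a squared centered average by the variance of a supremum. It then extracts a factor $1/m$, as for a sum of independent variables. This is valid for one fixed network, but not for a class. The convergence theorem of \cite{MLLK22} does not use this step. With the decomposition \eqref{eq:split} below, it yields the second row of Table \ref{tab}.

Theorem \ref{thm:main} improves that row for every $m$ and $h$, and its bound tends to zero when either $m$ or, within a class, $N$ grows. For few large graphs, namely $m\lambda_N^2\ll N^{2/\bD-1/(D+1)}$, our within-class term is of smaller order than even the one stated in \eqref{eq:old}. Our constant $C$ also does not involve $B$ or $\|f\|_\infty$.

\section{Conclusion}

We determined the joint dependence of the uniform generalization error of Lipschitz MPNNs on the number of graphs, their size and the width. The result confirms the thesis of \cite{MLLK22} that large graphs help generalization, and it quantifies by how much. Some questions remain. When the width grows and $\rho_2$ dominates, our bounds differ by polylogarithmic factors, and for $D=2$ they differ by a factor $\log N$. We did not optimize the dependence of the constants on the depth. Finally, the analysis is limited to dense weighted graphs and mean aggregation.

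\appendix
\section*{Appendix}

\section{Definitions and Notation}\label{app:not}

The standard facts (F1)--(F6) used below are stated in Appendix \ref{app:back}. Until Appendix \ref{app:main} we fix one RGM and independent graphs $G_1,\dots,G_m$ with given sizes $N_g\in[N,2N)$. The empirical measure of the nodes of $G_g$ is $\mu_g$. We drop the index $g$ from quantities attached to nodes.

For $v\in\R^m$ and $1\le p<\infty$ we use the normalized norms $\|v\|_p=(\frac1m\sum_g|v_g|^p)^{1/p}$. The ordinary Euclidean norm is written $|\cdot|_2$. Products of vectors in $\R^m$ are taken entrywise. For a bounded set $A\subset\R^m$, its Gaussian width is
\[
w(A)=\E_{\mathsf n}\sup_{v\in A}\Big|\frac1{\sqrt m}\sum_g\mathsf n_gv_g\Big|,
\]
where the $\mathsf n_g$ are independent standard Gaussian variables.

\paragraph{Pooling as a layer}
By padding with zeros, we assume that all feature and message dimensions equal $h$. We append a layer $T+1$ that uses the constant kernel $1$ and the message $\Phi^{(T+1)}(a,b)=b$. Its update is $\Psi^{(T+1)}(a,b)=\Upsilon(b)$, for a $1$-Lipschitz map $\Upsilon$ specified later. Then
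\[
\ff_i^{(T+1)}=\Upsilon(\Theta_G^P(\ff))\quad\text{for all }i,\qquad f^{(T+1)}\equiv\Upsilon(\Theta_W^P(f)).
\]
We write $W_t$ for the kernel of layer $t$. In formulas about layer $t$, the degrees $\dd_i$ and the weights $\pi_{ij}=w_{ij}/\dd_i$ refer to $W_t$. Define
\[
V^{(t)}(x,y)=\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)-M^{(t)}(x),\qquad U^{(t)}=W_tV^{(t)} .
\]
By the definition of $M^{(t)}$,
\begin{equation}\label{eq:centered}
\int U^{(t)}(x,y)\,d\mu(y)=0\qquad\text{for all }x.
\end{equation}
Let $\mathcal U$ be the set of real functions on $\chi^2$ that are $1$-Lipschitz in each variable.

\paragraph{Good graphs}
We call $G_g$ \emph{good} if $\sum_jW(X_i,X_j)\ge N_g\dd_{\min}/4$ for all $i$, and \emph{bad} otherwise. Conditioning on $X_i$, applying (F1) to the other nodes, and taking a union bound over $i$ gives
\begin{equation}\label{eq:bad}
\PP(G_g\text{ is bad})\le CNe^{-N/C}.
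\end{equation}

\paragraph{Partitions}
For $l\ge0$ let $Q_l\subset\chi$ be a $2^{-l}$-net of size $J_l\le C2^{lD}$, where $Q_0$ is a single point. Let $\Pi_l$ be the nearest point map onto $Q_l$, with ties broken in a fixed order. Given a finest level $l_*\ge0$, put $q_{l_*}=\Pi_{l_*}$ and $q_l=\Pi_l\circ q_{l+1}$ for $l<l_*$. We abbreviate $q_*=q_{l_*}$. The centered histogram of $G_g$ at level $l$ is
\[
\xi_g^l=\big((\mu_g-\mu)(q_l^{-1}b)\big)_{b\in Q_l}.
\]
It is the mean of $N_g$ independent centered vectors of Euclidean norm at most $2$. Expanding the fourth power gives
\begin{equation}\label{eq:xi}
\E|\xi_g^l|_2^4\le CN^{-2}.
\end{equation}

\section{Convergence Analysis}\label{app:conv}

\subsection{Preparation}

\begin{lemma}\label{lem:reg}
For all $\Theta$ and $1\le t\le T+1$, the functions $f^{(t)}$ and $M^{(t)}$ are $C$-Lipschitz. The functions $V^{(t)}$ and $U^{(t)}$ are bounded by $C$ and are $C$-Lipschitz in each variable.
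\end{lemma}

\begin{proof}
Suppose that $f^{(t-1)}$ is $C$-Lipschitz, and write $\phi(x,y)=\Phi^{(t)}(f^{(t-1)}(x),f^{(t-1)}(y))$. Since $M^{(t)}(x)$ is an average of $\phi(x,\cdot)$ and $\chi$ has diameter at most $1$, we have $\|V^{(t)}\|_\infty\le C$. By \eqref{eq:centered},
\begin{align*}
\dd_{W_t}(x)\big(M^{(t)}(x)-M^{(t)}(x')\big)={}&\int W_t(x,y)\big(\phi(x,y)-\phi(x',y)\big)d\mu(y)\\
&+\int\big(W_t(x,y)-W_t(x',y)\big)V^{(t)}(x',y)\,d\mu(y).
\end{align*}
So $M^{(t)}$ is $C$-Lipschitz. The claims about $f^{(t)}$, $V^{(t)}$ and $U^{(t)}$ follow, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lem:multi}
For every $U\in\mathcal U$ there are matrices $A_l\in[-1,1]^{Q_l\times Q_l}$ such that, for all $x$ and $g$,
\begin{equation}\label{eq:multi}
\int U(q_*x,q_*y)\,d(\mu_g-\mu)(y)=4\sum_{l=1}^{l_*}2^{-l}\big\langle A_l(q_lx,\cdot),\xi_g^l\big\rangle .
\end{equation}
Replacing $U(q_*x,q_*y)$ by $U(x,y)$ changes the left side by at most $4\cdot2^{-l_*}$. Moreover,
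\[
\omega_g:=\sup_{U\in\mathcal U,\,x\in\chi}\Big|\int U(x,y)\,d(\mu_g-\mu)(y)\Big|
\quad\text{satisfies}\quad(\E\omega_g^4)^{1/4}\le C\lambda_NN^{-1/\bD}.
\]
\end{lemma}

\begin{proof}
Take $A_l(a,b)=2^{l-2}\big(U(a,b)-U(\Pi_{l-1}a,\Pi_{l-1}b)\big)$ and telescope. The term $U(q_0x,q_0y)$ is constant and integrates to zero. The second claim follows from $d(x,q_*x)\le2^{-l_*}$. Hence $\omega_g\le4\cdot2^{-l_*}+4\sum_l2^{-l}\sqrt{J_l}\,|\xi_g^l|_2$. By \eqref{eq:xi},
\[
(\E\omega_g^4)^{1/4}\le C2^{-l_*}+CN^{-1/2}\sum_{l=1}^{l_*}2^{l(D/2-1)} .
\]
Choose $l_*$ minimal with $2^{l_*}\ge N^{1/\bD}$.
\end{proof}

The next lemma matches the nodes of different graphs. It arranges them in $O(N)$ slots so that each slot typically sees only about $K$ cells, however many graphs there are.

\begin{lemma}[Slots]\label{lem:slots}
Let $K\ge1$ be an integer and let $q:\chi\to Q$ be measurable, with $|Q|\le CNK$. Using additional randomness, the nodes of each graph can be placed in distinct slots $s\in\{1,\dots,S\}$, where $S\le CN$, with the following properties. There are integers $k_{g,s}\ge0$ and deterministic sets $Q_{s,k}\subset Q$ with $|Q_{s,k}|\le K$ such that
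\begin{enumerate}[(i)]
\item if slot $s$ of $G_g$ holds a node $X_{g,s}$, then $q(X_{g,s})\in Q_{s,k_{g,s}}$;
\item $\PP(k_{g,s}\ge k)\le2^{-k}$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $Q$ into $\lceil|Q|/K\rceil$ groups of at most $K$ elements. To a group whose preimage has measure $\theta$, allot $\lfloor12N\theta\rfloor+1$ colors. Number all colors $1,\dots,R$, where $R\le12N+\lceil|Q|/K\rceil$. Each node independently picks a uniform color among those of its group. The colors of the nodes are then i.i.d., and each color has probability at most $1/(12N)$.

Insert the nodes of a graph one at a time, placing each in the first free slot whose number is at least its color. At most $S=R+2N$ slots are needed. Let $k_{g,s}$ be $s$ minus the color of the node in slot $s$, or $0$ if the slot is empty. Let $Q_{s,k}$ be the group of color $s-k$, or the empty set if there is no such color. This gives (i).

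Suppose that $k_{g,s}\ge k\ge1$. Let $\{s-r,\dots,s\}$ be the longest run of occupied slots that ends at $s$. Then $r\ge k$, and all $r+1$ nodes in this run have colors in $\{s-r,\dots,s\}$. Therefore
\[
\PP(k_{g,s}\ge k)\le\sum_{r\ge k}\binom{N_g}{r+1}\Big(\frac{r+1}{12N}\Big)^{r+1}\le\sum_{r\ge k}(e/6)^{r+1}\le2^{-k}.\qedhere
\]
\end{proof}

From now on, a quantity evaluated at an empty slot is zero.

\begin{lemma}\label{lem:moment}
Let $2\le p'\le3$, $1\le p<p'$ and $H\in\mathbb N$. Take slots as in Lemma \ref{lem:slots}, and a level $l$ such that $q_l$ is a function of $q$. For a slot $s$ let
\[
Y=\sup_{A_1,\dots,A_H\in[-1,1]^{Q_l\times Q_l}}\Big\|\Big(\max_{r\le H}\big|\langle A_r(q_lX_{g,s},\cdot),\xi_g^l\rangle\big|\Big)_{g}\Big\|_p .
\]
Then
\[
(\E Y^p)^{1/p}\le C_{p,p'}\bigg(\sqrt{\frac{\log(eHJ_l)}N}+\Big(\frac{HKJ_l}{mN}\Big)^{1/p'}\bigg).
\]
\end{lemma}

\begin{proof}
Put $R=H\min\{K,J_l\}$ and
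\[
Y_*=\sup_{v_1,\dots,v_R\in[-1,1]^{Q_l}}\big\|\big(\max_{r\le R}|\langle v_r,\xi_g^l\rangle|\big)_g\big\|_{p'} .
\]
By convexity, the supremum is attained at one of the $2^{RJ_l}$ tuples of sign vectors. Fix such a tuple. Let $x_0=\sqrt{2\log(2R)/N}$ and $Z_g=(\max_r|\langle v_r,\xi^l_g\rangle|-x_0)_+$. By (F1), $\PP(Z_g>x)\le e^{-Nx^2/2}$ for $x\ge0$. Since $Z_g\le2$, we have $Z_g^{p'}\le2Z_g^2$. Using $e^x\le1+xe^x$,
\[
\E e^{NZ_g^{p'}/8}\le1+\frac N8\,\E\big[Z_g^{p'}e^{NZ_g^2/4}\big]\le1+CN^{1-p'/2}.
\]
The $Z_g$ are independent. By (F2), the expected maximum of $\sum_gZ_g^{p'}$ over all tuples is at most $\frac8N(RJ_l\log2+CmN^{1-p'/2})$. Thus
\begin{equation}\label{eq:Ystar}
(\E Y_*^{p'})^{1/p'}\le x_0+CN^{-1/2}+C\big(RJ_l/(mN)\big)^{1/p'}.
\end{equation}

Let $\theta_k$ be the fraction of graphs with $k_{g,s}=k$, so that $\E\theta_k\le2^{-k}$. By Lemma \ref{lem:slots}(i), these graphs use at most $R$ rows of $A_1,\dots,A_H$ in total. The triangle inequality and H\"older's inequality in $\R^m$ give $Y\le\sum_k\theta_k^{1/p-1/p'}Y_*$. The same two inequalities on the probability space give
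\[
(\E Y^p)^{1/p}\le\sum_k2^{-k(1/p-1/p')}(\E Y_*^{p'})^{1/p'}.
\]
Now apply \eqref{eq:Ystar}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

Let $\Upsilon$ be the identity. On the graph $G_g$ put
\[
\delta_i^{(t)}=\|\ff_i^{(t)}-f^{(t)}(X_i)\|_\infty,\qquad \hat e_i^{(t)}=\sum_j\pi_{ij}V^{(t)}(X_i,X_j).
\]
Then $\delta_i^{(0)}=0$, and $\delta_i^{(T+1)}$ is the error after pooling, for every $i$. The Lipschitz bounds give
\begin{equation}\label{eq:rec}
\delta_i^{(t)}\le C\Big(\delta_i^{(t-1)}+\sum_j\pi_{ij}\delta_j^{(t-1)}+\|\hat e_i^{(t)}\|_\infty\Big).
\end{equation}
By \eqref{eq:centered},
\[
\dd_{W_t}(X_i)\,\hat e_i^{(t)}=\int U^{(t)}(X_i,y)\,d(\mu_g-\mu)(y)-\hat e_i^{(t)}\int W_t(X_i,y)\,d(\mu_g-\mu)(y).
\]
Also $\|\hat e_i^{(t)}\|_\infty\le C$ by Lemma \ref{lem:reg}. Hence there are $U_1,\dots,U_{h+1}\in\mathcal U$, depending on $\Theta$ and $t$ but not on the graph, such that
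\begin{equation}\label{eq:local}
\|\hat e_i^{(t)}\|_\infty\le C\max_{r\le h+1}\Big|\int U_r(X_i,y)\,d(\mu_g-\mu)(y)\Big|\le C\omega_g .
\end{equation}
Taking maxima over $i$ in \eqref{eq:rec} shows that the error after pooling is at most $C\omega_g$. Lemma \ref{lem:multi} now gives \eqref{eq:conva}.

If $D\le2$ or $m\le h$, then \eqref{eq:convb} follows from \eqref{eq:conva}. Assume that $D>2$ and $m>h$. Since $\omega_g\le1$, the bad graphs contribute at most $CN^{-1/2}$ to \eqref{eq:convb}, by \eqref{eq:bad}. On a good graph we have $\pi_{ij}\le C/N$. Averaging \eqref{eq:rec} over $i$ then bounds the error after pooling by $\frac CN\sum_t\sum_i\|\hat e_i^{(t)}\|_\infty$. By \eqref{eq:local}, it remains to bound
\[
\Sigma=\E\sup_{U_1,\dots,U_{h+1}\in\mathcal U}\frac1{mN}\sum_g\sum_{i=1}^{N_g}\max_r\Big|\int U_r(X_i,y)\,d(\mu_g-\mu)(y)\Big| .
\]

Let $\varepsilon=\rho_1(m,N)=(h/(mN^2))^{1/(2D)}$, and take $l_*$ minimal with $2^{-l_*}\le\varepsilon$. Expand each $U_r$ by Lemma~\ref{lem:multi}. At level $l$, use the slots of Lemma \ref{lem:slots} with $q=q_l$ and $K=\lceil2^{lD}/N\rceil$. This turns the sum over nodes into a sum over at most $CN$ slots. Lemma \ref{lem:moment} with $p=1$, $p'=2$ and $H=h+1$ yields
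\begin{align*}
\Sigma&\le C\varepsilon+C\sum_{l=1}^{l_*}2^{-l}\bigg(\sqrt{\frac{\log(eh)+l}N}+\sqrt{\frac{h2^{lD}}{mN}}+\sqrt{\frac{h2^{2lD}}{mN^2}}\bigg)\\
&\le C\bigg(\varepsilon+\sqrt{\frac{\log(eh)}N}+\varepsilon^{1-D/2}\sqrt{\frac h{mN}}+\varepsilon^{1-D}\sqrt{\frac h{mN^2}}\bigg).
\end{align*}
The last two terms equal $\varepsilon(h/m)^{1/4}$ and $\varepsilon$. This proves \eqref{eq:convb}.\qed

\section{Generalization Analysis}

The bound \eqref{eq:convb} stops improving at the scale $N^{-1/2}$. To go below this scale, we must use cancellation between graphs. We introduce a complexity measure that is stable under sums and under composition with arbitrary Lipschitz functions, and then follow it through the layers.

\subsection{Preparation}\label{app:prep}

\begin{definition}
Let $A\subset\R^m$ be bounded and let $k\ge0$ be an integer. Let $a_k(A)$ be the infimum of all $\varepsilon$ such that $A$ lies within $\|\cdot\|_2$-distance $\varepsilon$ of a union of at most $2^k$ linear subspaces, each of dimension at most $k$. Put
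\[
\cx(A)=\sup_{k\ge0}\Big(\frac{k+1}m\Big)^{1/3}a_k(A).
\]
\end{definition}

Thus $a_0(A)=\sup_{v\in A}\|v\|_2$, and $a_k(A)=0$ for $k\ge m$. The functional $\cx$ is monotone under inclusion. Multiplication by a fixed vector $\theta\in\R^m$ is linear, so
\begin{equation}\label{eq:mult}
\cx(\theta A)\le\max_g|\theta_g|\cdot\cx(A).
\end{equation}

\begin{lemma}\label{lem:calc}
The following hold with an absolute constant $C$.
\begin{enumerate}[(i)]
\item $w(A)\le C\sqrt m\,\cx(A)$.
\item For all $n$ and $k$, the set $A_1+\dots+A_n$ can be covered by $2^k$ balls of radius $C(\frac m{k+1})^{1/3}\sum_i\cx(A_i)$. Moreover, $\cx(A_1+\dots+A_n)\le C\sum_i\cx(A_i)$.
\item $\cx(A)\le Cm^{-1/3}a_0(A)^{1/3}w(A)^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=2m^{1/3}\cx(A)$. Apply the definition with $k=2^j-1$. For each $v\in A$ we obtain points $v^0=0,v^1,v^2,\dots$ in the corresponding unions of subspaces, with $\|v-v^j\|_2\le\delta2^{-j/3}$. The increments $v^j-v^{j-1}$ have norm at most $3\delta2^{-j/3}$. They lie in a union of at most $2^{2^{j+1}}$ subspaces of dimension at most $2^{j+1}$. By (F3), the set of these increments has Gaussian width at most $C\delta2^{j/6}$. Summing over the levels, the set $A^j=\{v^j:v\in A\}$ satisfies
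\begin{equation}\label{eq:chain}
w(A^j)\le C\delta2^{j/6},\qquad A\text{ lies within distance }\delta2^{-j/3}\text{ of }A^j.
\end{equation}

For (i), take $m\le2^j<2m$, and note that a ball of radius $r$ about the origin has width at most $r\sqrt m$.

For (ii), both estimates in \eqref{eq:chain} add up under sums of sets. So they hold for $A=\sum_iA_i$ and $A^j=\sum_iA_i^j$, with $\delta=2m^{1/3}\sum_i\cx(A_i)$. Take $k+1\le2^j<2(k+1)$ and cover $A^j$ by (F4). This gives the covering. Each center lies on a line through the origin, which bounds $a_k(A)$ for $k\ge1$. For $k=0$ use the triangle inequality.

For (iii), (F4) gives $a_k(A)\le Cw(A)/\sqrt{k+1}$ for $k\ge1$. This also holds for $k=0$, because $w(A)\ge\sqrt{2/\pi}\,a_0(A)$. Combine it with $a_k(A)\le a_0(A)^{1/3}a_k(A)^{2/3}$.
\end{proof}

Fix $p\in(2,3]$ and put $\alpha=p/2-1$. For a bounded set $Z\subset(\R^n)^m$, let $\cx(Z)$ be the largest value of $\cx$ among its $n$ coordinate projections to $\R^m$, and let
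\[
\tau(Z)=\sup_{z\in Z}\big\|(\|z_g\|_\infty)_g\big\|_p .
\]

\begin{lemma}[Composition]\label{lem:comp}
Let $n\ge4$. Suppose that each index $g$ has a label $\zeta_g$ and a weight $\beta_g\ge1$. Suppose that, for every $x\ge1$, the indices with $\beta_g\le x$ carry at most $Px^\alpha$ distinct labels. Let $B$ be the set of all vectors $(\varphi(\zeta_g,z_g))_g$, where $z\in Z$ and each $\varphi(\zeta,\cdot):\R^n\to\R$ is $1$-Lipschitz and vanishes at $0$. Then
\[
\cx(B)\le Cn\,\cx(Z)+C_p\,\tau(Z)\,\|\beta\|_p^{p/2}\,(P/m)^{1/n}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(Z)$. We may assume $\tau>0$. Fix $k$ with $0\le k<m$.

We first treat a single $z\in Z$. Put $r_g=\max\{\beta_g,\|z_g\|_\infty/\tau\}$. Then
\begin{equation}\label{eq:r}
\|r^{1+\alpha}\|_2=\|r\|_p^{p/2}\le\sqrt2\,\|\beta\|_p^{p/2}.
\end{equation}
Let $\eta>0$ and $\eta_j=\eta2^{\alpha j}$. For $j\ge0$, shell $j$ consists of the indices with $2^j\le r_g<2^{j+1}$. Their points $z_g$ lie in a cube of side $2^{j+2}\tau$.

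If $\eta_j\le1$, split this cube into at most $(2/\eta_j)^n$ cubes of side at most $2^{j+2}\tau\eta_j$. Indices of the shell that share a label and a small cube form a \emph{block}. The total number of blocks is at most
\[
\sum_{j\ge0}P2^{\alpha(j+1)}(2/\eta_j)^n\le C_pP(2/\eta)^n .
\]
On the block containing $g$, the values of any admissible $\varphi$ differ by at most $4\tau\eta r_g^{1+\alpha}$. If instead $g$ lies in a shell with $\eta_j>1$, then $|\varphi(\zeta_g,z_g)|\le\tau r_g\le\tau\eta r_g^{1+\alpha}$.

Choose $\eta=3(C_pP/(k+1))^{1/n}$, so that there are at most $k$ blocks. Let $E_z$ be the span of their indicator vectors. By \eqref{eq:r}, for every admissible $\varphi$,
\begin{equation}\label{eq:fixedz}
\dist\big((\varphi(\zeta_g,z_g))_g,E_z\big)\le C_p'\,\tau\|\beta\|_p^{p/2}\big(P/(k+1)\big)^{1/n}.
\end{equation}

Now let $z$ vary. By Lemma \ref{lem:calc}(ii), each coordinate projection of $Z$ is covered by $2^{\lfloor k/n\rfloor}$ balls of radius $C\cx(Z)(mn/(k+1))^{1/3}$. So $Z$ splits into at most $2^k$ pieces, such that any $z,z'$ in the same piece satisfy
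\[
\big\|(\|z_g-z'_g\|_\infty)_g\big\|_2\le Cn^{5/6}\cx(Z)\big(m/(k+1)\big)^{1/3}.
\]
Choose one $z'$ in each piece and use the subspaces $E_{z'}$. Since $\varphi(\zeta,\cdot)$ is $1$-Lipschitz, $a_k(B)$ is at most the sum of the last bound and the bound in \eqref{eq:fixedz}. Multiply by $((k+1)/m)^{1/3}$, and use $k+1\le m$ and $1/n\le1/3$.
\end{proof}

\subsection{Complexity of the Hidden Fluctuations}

Fix a $1$-Lipschitz function $\ell:\R^{F_T}\to\R$, and let
\begin{equation}\label{eq:F}
\mathcal F=\Big\{\big(\ell(\Theta^P_{G_g}(\ff^g))-\ell(\Theta_W^P(f))\big)_{g=1}^m:\ \Theta\in\Lip_L(h)\Big\}.
\end{equation}

\begin{proposition}\label{prop:fine}
Let $K=\lceil N^{\bD/2-1}\rceil$. If $m\ge K^2$, then
\[
\frac{\E\,w(\mathcal F)}{\sqrt m}\le C\,h^{2T+2}\,\frac{\lambda_N}{\sqrt N}\Big(\frac{K^2}m\Big)^{\frac1{2h}}.
\]
\end{proposition}

\begin{proof}
Take $\Upsilon=(\ell,0,\dots,0)$. Put $\sigma=\lambda_NN^{-1/2}$ and $\eta=(K^2/m)^{1/(2h)}$. Let $l_*$ be minimal with $2^{-l_*}\le N^{-1/2}$. Then $J_{l_*}\le CNK$, and we fix the slots of Lemma \ref{lem:slots} for $q=q_*$. If $D>2$, put $p'=\min\{3,1+D/2\}$ and $p=1+p'/2$, so that $2<p<p'<D$. If $D\le2$, put $p=3$.

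Let $I$ be either the set of good graphs or the set of bad graphs. It suffices to prove the bound for $\mathbf 1_I\mathcal F$ in both cases. For graphs in $I$ we have $N_g/\dd_i\le\kappa$ in all layers, where $\kappa\ge1$ is deterministic. We can take $\kappa=C$ in the good case, and $\kappa=CN$ in the bad case because $W(x,x)\ge W_{\rm diag}$. In particular $\pi_{ij}\le C\kappa/N$. Put $\tilde\sigma=\sigma\kappa^{-(T+1)}$.

\emph{Step 1: recursion for the fluctuations.}
Write $a_i=q_*X_i$ and
\[
u_i^{(t)}=\ff_i^{(t)}-f^{(t)}(a_i),\qquad v_i^{(t)}=\mathbf m_i^{(t)}-M^{(t)}(a_i).
\]
The definitions give the exact identities
\begin{align}
v_i^{(t)}&=\sum_j\pi_{ij}\,\varphi^{(t)}\big(a_i,a_j;u_i^{(t-1)},u_j^{(t-1)}\big)+\frac{N_g}{\dd_i}\,e_i^{(t)},\label{eq:v}\\
u_i^{(t)}&=\psi^{(t)}\big(a_i;u_i^{(t-1)},v_i^{(t)}\big),\label{eq:u}
\end{align}
where $e_i^{(t)}=N_g^{-1}\sum_jW_t(X_i,X_j)V^{(t)}(a_i,a_j)$ and
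\begin{align*}
\varphi^{(t)}(a,a';z,z')&=\Phi^{(t)}\big(f^{(t-1)}(a)+z,f^{(t-1)}(a')+z'\big)-\Phi^{(t)}\big(f^{(t-1)}(a),f^{(t-1)}(a')\big),\\
\psi^{(t)}(a;z,z')&=\Psi^{(t)}\big(f^{(t-1)}(a)+z,M^{(t)}(a)+z'\big)-\Psi^{(t)}\big(f^{(t-1)}(a),M^{(t)}(a)\big).
\end{align*}
Both functions are $L$-Lipschitz in $(z,z')\in\R^{2h}$ and vanish at $(z,z')=0$.

For a slot $s$, let $Z_t(s)\subset(\R^h)^m$ be the set obtained, as $\Theta$ varies, by reading $u^{(t)}$ at slot $s$ of every graph. Entries with $g\notin I$ are set to zero. Define $Y_t(s)$ from $v^{(t)}$ in the same way. Let $E(s)\subset\R^m$ be the corresponding set for all coordinates of all $e^{(t)}$. These sets are random, but the slots and the multipliers $\pi_{ij}$ and $N_g/\dd_i$ do not depend on $\Theta$.

Give an occupied slot the label $\zeta_{g,s}=(k_{g,s},q_*X_{g,s})$, and give empty slots one additional label. For each $s$ and $k$, at most $K$ labels have first entry $k$.

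\emph{Step 2: size of the source term.}
We split
\begin{equation}\label{eq:e}
\begin{aligned}
e_i^{(t)}={}&\int U^{(t)}(a_i,q_*y)\,d(\mu_g-\mu)(y)+\frac1{N_g}\sum_j\big(W_t(X_i,X_j)-W_t(a_i,a_j)\big)V^{(t)}(a_i,a_j)\\
&+\int U^{(t)}(a_i,q_*y)\,d\mu(y).
\end{aligned}
\end{equation}
By Lemma \ref{lem:reg} and \eqref{eq:centered}, the second and third terms are bounded by $CN^{-1/2}$. Let
\[
\tau_*(s)=\sigma\|\mathbf 1_I\|_p+\sup_{e\in E(s)}\|e\|_p .
\]
We claim that
\begin{equation}\label{eq:taustar}
(\E\tau_*(s)^2)^{1/2}\le C\sigma\kappa^{-3(T+1)}.
\end{equation}
In the bad case, $\tau_*(s)\le C\|\mathbf 1_I\|_p$, and the claim follows from \eqref{eq:bad}. In the good case $\kappa$ is a constant, and only the first term of \eqref{eq:e} needs attention. If $D\le2$, this term is at most $C(\omega_g+N^{-1/2})$, and Lemma \ref{lem:multi} applies. If $D>2$, we use \eqref{eq:multi} and Lemma \ref{lem:moment} with $H=1$. They bound its contribution by
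\[
C\sum_{l=1}^{l_*}2^{-l}\bigg(\sqrt{\frac lN}+\Big(\frac{K2^{lD}}{mN}\Big)^{1/p'}\bigg)\le\frac C{\sqrt N}\bigg(1+\Big(\frac{K^2}m\Big)^{1/p'}\bigg)\le C\sigma .
\]
Here we used $D>p'$, $2^{l_*D}\le CNK$ and $m\ge K^2$. This proves \eqref{eq:taustar}.

\emph{Step 3: complexity of the source term.}
Fix $s$, a level $l$ and $\theta\in\{0,1\}$. Let $c_{g,b}$, $b\in Q_l$, be coefficients that do not depend on $\Theta$, vanish when slot $s$ of $G_g$ is empty, and satisfy $|c_{g,b}|\le|\xi_g^l(b)|+\theta\mu(q_l^{-1}b)$. Let $\mathcal A$ be the set of vectors $(\sum_bA(\zeta_{g,s},b)c_{g,b})_g$, where $A$ has entries in $[-1,1]$. Then
\begin{align*}
w(\mathcal A)&\le\frac1{\sqrt m}\sum_{\zeta,b}\Big(\sum_{g:\,\zeta_{g,s}=\zeta}c_{g,b}^2\Big)^{1/2}\\
&\le\sqrt{2KJ_l}\,\big\|\big((1+k_{g,s})|\xi_g^l|_2\big)_g\big\|_2+\theta\sqrt{2K}\,\big\|(1+k_{g,s})_g\big\|_2 .
\end{align*}
The second line uses the triangle inequality and Cauchy--Schwarz, since the sum of $(1+k)^{-2}$ over the labels $(k,a)$ is at most $2K$. By \eqref{eq:xi}, Lemma \ref{lem:slots}(ii) and Cauchy--Schwarz,
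\[
\E w(\mathcal A)\le C\big(\sqrt{KJ_l/N}+\theta\sqrt K\big).
\]

By \eqref{eq:multi}, each coordinate of the first term of \eqref{eq:e} lies in a sum over $l$ of such sets with $\theta=0$, scaled by $C2^{-l}$. The other two terms lie in such sets with $l=l_*$ and $\theta=1$, scaled by $CN^{-1/2}$. For the second term, group the nodes $j$ according to $a_j=b$ and take $A$ proportional to $V^{(t)}(a_i,b)$. For the third term, take $c_{g,b}=\mu(q_*^{-1}b)$ on the occupied slots of graphs in $I$, and $A$ independent of $b$. Hence
\[
\E w(E(s))\le C\sum_{l=1}^{l_*}2^{-l}\sqrt{K2^{lD}/N}+CN^{-1/2}K\le C\sigma K .
\]
We have $a_0(E(s))\le\tau_*(s)$. Lemma \ref{lem:calc}(iii), H\"older's inequality and \eqref{eq:taustar} therefore give
\begin{equation}\label{eq:cE}
\E\,\cx(E(s))\le C\tilde\sigma(K^2/m)^{1/3}\le C\tilde\sigma\eta .
\end{equation}

\emph{Step 4: size of the fluctuations.}
We have $\tau(Z_0(s))\le C\tau_*(s)$. By \eqref{eq:v} and \eqref{eq:u},
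\begin{align*}
\tau(Y_t(s))&\le C\tau(Z_{t-1}(s))+\frac{C\kappa}N\sum_{s'}\tau(Z_{t-1}(s'))+\kappa h\,\tau_*(s),\\
\tau(Z_t(s))&\le C\tau(Z_{t-1}(s))+C\tau(Y_t(s)).
\end{align*}
There are at most $CN$ slots. So induction and \eqref{eq:taustar} give, for all $s$,
\begin{equation}\label{eq:tau}
(\E\tau(Z_t(s))^2)^{1/2}\le Ch\kappa^t\tilde\sigma\quad(t\ge0),\qquad(\E\tau(Y_t(s))^2)^{1/2}\le Ch\kappa^t\tilde\sigma\quad(t\ge1).
\end{equation}

\emph{Step 5: complexity of the fluctuations.}
We show by induction that, for all $s$,
\begin{equation}\label{eq:ind}
\E\,\cx(Z_t(s))\le Ch^{2t}\kappa^t\tilde\sigma\eta .
\end{equation}
The set $Z_0(s)$ has a single element. Thus $\cx(Z_0(s))\le m^{-1/3}\tau(Z_0(s))\le C\eta\tau_*(s)$, which settles $t=0$.

Assume \eqref{eq:ind} for $t-1$. For two slots $s,s'$, apply Lemma \ref{lem:comp} with $n=2h$ to the set $Z_{t-1}(s)\times Z_{t-1}(s')$. Use the labels $(\zeta_{g,s},\zeta_{g,s'})$ and the weights $\beta_g=(1+k_{g,s}+k_{g,s'})^{2/\alpha}$. The indices with $\beta_g\le x$ carry at most $(Kx^{\alpha/2}+1)^2\le4K^2x^\alpha$ labels, so $P=4K^2$ is admissible. Also $\E\|\beta\|_p^p\le C$ by Lemma \ref{lem:slots}(ii). By Cauchy--Schwarz and \eqref{eq:tau}, the resulting set $B(s,s')$ satisfies
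\[
\E\,\cx(B(s,s'))\le Ch\cdot h^{2t-2}\kappa^{t-1}\tilde\sigma\eta+Ch\kappa^{t-1}\tilde\sigma\eta\le Ch^{2t-1}\kappa^{t-1}\tilde\sigma\eta .
\]
By \eqref{eq:v}, every coordinate projection of $Y_t(s)$ is contained in
\[
\sum_{s'}\theta^{s,s'}B(s,s')+\theta^sE(s).
\]
Here $\theta^{s,s'}$ and $\theta^s$ are vectors in $\R^m$ that do not depend on $\Theta$, with entries bounded by $C\kappa/N$ and $\kappa$, respectively. Lemma \ref{lem:calc}(ii), \eqref{eq:mult} and \eqref{eq:cE} yield
\[
\E\,\cx(Y_t(s))\le Ch^{2t-1}\kappa^t\tilde\sigma\eta .
\]
Next apply Lemma \ref{lem:comp} to $Z_{t-1}(s)\times Y_t(s)$, with the labels and weights used above for $s'=s$. By \eqref{eq:u} and \eqref{eq:tau}, this gives \eqref{eq:ind} for $t$.

\emph{Step 6: the output.}
At every node of $G_g$, the first coordinate of $u_i^{(T+1)}$ equals the $g$-th entry in \eqref{eq:F}. So that entry is $1/N_g$ times the sum of this coordinate over all slots. By Lemma \ref{lem:calc}(i) and (ii), \eqref{eq:mult} and \eqref{eq:ind},
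\[
\frac{\E w(\mathbf 1_I\mathcal F)}{\sqrt m}\le\frac CN\sum_s\E\,\cx(Z_{T+1}(s))\le Ch^{2T+2}\kappa^{T+1}\tilde\sigma\eta=Ch^{2T+2}\sigma\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We return to the full data distribution. Put $c_j(\Theta)=\Loss(\Theta^P_{W^j}(f^j),j)$. For a sample $(G,\ff,j)$ put
\[
F_\Theta(G,\ff,j)=\Loss(\Theta_G^P(\ff),j)-c_j(\Theta),
\]
and write $F_{\Theta,g}$ for its value on the $g$-th training sample. If $m_j$ samples have label $j$, then
\begin{equation}\label{eq:split}
GE\le\underbrace{\sup_\Theta\Big|\sum_j\Big(\frac{m_j}m-\gamma_j\Big)c_j(\Theta)\Big|}_{\Delta_1}+\underbrace{\sup_\Theta\Big|\frac1m\sum_gF_{\Theta,g}-\E F_\Theta\Big|}_{\Delta_2}.
\end{equation}

\emph{The class frequencies.}
The coefficients in $\Delta_1$ sum to zero, and $0\le c_j\le\|\Loss\|_\infty$. Hence $\Delta_1\le\frac12\|\Loss\|_\infty\sum_j|m_j/m-\gamma_j|$. Minkowski's inequality and Cauchy--Schwarz give
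\begin{equation}\label{eq:D1}
\E\Delta_1^2\le\frac{\|\Loss\|_\infty^2}{4m}\Big(\sum_j\sqrt{\gamma_j(1-\gamma_j)}\Big)^2\le\frac{(\Gamma-1)\|\Loss\|_\infty^2}{4m}.
\end{equation}

\emph{The variance of $\Delta_2$.}
Replacing one sample changes $\Delta_2$ by at most $1/m$ times the sum of the values of $\sup_\Theta|F_\Theta|$ at the old and the new sample. By (F6) and \eqref{eq:conva},
\begin{equation}\label{eq:var}
\operatorname{Var}\Delta_2\le\frac2m\E\sup_\Theta F_\Theta^2\le\frac{CL_\Loss^2}m\E_{N\sim\nu}\big[\lambda_N^2N^{-2/\bD}\big].
\end{equation}

\emph{The mean of $\Delta_2$.}
By (F5), $\E\Delta_2\le\frac2m\E\sup_\Theta|\sum_g\epsilon_gF_{\Theta,g}|$ with independent uniform signs $\epsilon_g$. Condition on all labels and sizes. Let $I_{j,b}$ be the set of samples with label $j$ and size in $[2^b,2^{b+1})$. Write $x=|I_{j,b}|$ and $N=2^b$. We claim that, for $x\ge1$,
\begin{equation}\label{eq:block}
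\E\sup_\Theta\Big|\frac1x\sum_{g\in I_{j,b}}\epsilon_gF_{\Theta,g}\Big|\le CL_\Loss\,\rho(x,N).
\end{equation}
The bounds that correspond to the second and third entries of the minimum in \eqref{eq:rho} follow from Theorem \ref{thm:conv}, because $|F_{\Theta,g}|\le L_\Loss\|\Theta^P_{G_g}(\ff^g)-\Theta^P_{W^j}(f^j)\|_\infty$. For the first entry, let $K$ be as in Proposition \ref{prop:fine}, so that $N^{\bD-2}\le K^2\le4N^{\bD-2}$. If $x<K^2$ or $h\ge\log(em)$, then $\rho_2(x,N)\ge\frac12N^{-1/2}$, and the bound follows from \eqref{eq:convb}. Otherwise $\Lambda\ge h^{2T+2}$, and it follows from (F5) and Proposition \ref{prop:fine} with $\ell=\Loss(\cdot,j)/L_\Loss$. This proves \eqref{eq:block}.

The function $x\mapsto x\rho(x,N)$, extended by $0$ at $x=0$, is concave, because it is built from concave functions by sums and minima. Apply Jensen's inequality to the random sizes $|I_{j,b}|$ and to the average over $j$. This gives
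\begin{equation}\label{eq:mean}
\E\Delta_2\le CL_\Loss\sum_b\nu_{2^b}\,\rho\Big(\frac{m\nu_{2^b}}\Gamma,2^b\Big)\le CL_\Loss\,\E_{N\sim\nu}\,\rho\Big(\frac{m\nu_N}\Gamma,N\Big),
\end{equation}
where we used $\rho(x,2^b)\le2\rho(x,N)$ for $2^b\le N<2^{b+1}$.

Since $\E[GE^2]\le2\E\Delta_1^2+2\operatorname{Var}\Delta_2+2(\E\Delta_2)^2$, the estimates \eqref{eq:D1}, \eqref{eq:var} and \eqref{eq:mean} prove \eqref{eq:maingeneral}. If all graphs have $N$ nodes, then $\nu_N=1$ and $m^{-1}N^{-2/\bD}\le\rho_1(m/\Gamma,N)^2$. This gives \eqref{eq:mainfixed}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The model satisfies Assumption \ref{ass}, and every ball of radius $r$ has measure at most $(6r)^D$. Fix a training set. We construct networks with two layers. Further layers use $\Phi=0$ and $\Psi(a,b)=a$. All functions below are $1$-Lipschitz and have norm at most $1$ at the origin.

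\paragraph{Part (a)}
Split the training graphs into $\bh$ nonempty groups of size at most $2m/\bh$. Let $S_r\subset\R^{2D}$ be the set of all pairs $(X_i,X_j)$ of nodes that belong to a common graph of group $r$, including the pairs with $i=j$. Then $|S_r|\le2mN^2/\bh$. Put
\[
\varepsilon=\frac16\Big(\frac{\bh}{16mN^2}\Big)^{\frac1{2D}},\qquad U_r=\big(\varepsilon-\dist(\cdot,S_r)\big)_+ .
\]
Take $\Phi^{(1)}=(U_1,\dots,U_{\bh})$, $\Psi^{(1)}(a,b)=b$, $\Phi^{(2)}(a,b)=b$ and $\Psi^{(2)}(a,b)=\max_rb_r$. The output of this network is $\max_rY_r$, where
\[
Y_r=\frac1{N^2}\sum_{i,j}U_r(X_i,X_j)\in[0,\varepsilon].
\]
It equals $\varepsilon$ on every training graph, so $R_{\rm emp}=\varepsilon$.

On a fresh graph,
\[
\E Y_r\le\varepsilon|S_r|(6\varepsilon)^{2D}+\varepsilon/N\le\varepsilon/8+\varepsilon/N .
\]
Changing one node changes $Y_r$ by at most $2\varepsilon/N$. By (F1), (F2) and $\log(e\bh)\le N/32$,
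\[
R_{\rm exp}=\E\max_rY_r\le\varepsilon\bigg(\frac18+\frac1N+\sqrt{\frac{2\log\bh}N}\bigg)\le\frac\varepsilon2 .
\]
Hence $GE\ge\varepsilon/2$.

\paragraph{Part (b)}
Replace $h$ by $\min\{h,\max\{\bD,\lceil\log(em)\rceil\}\}$. This shrinks the class and decreases $\rho_2$ by a factor of at most $\sqrt e$. The new width is at most $2\bD\min\{h,\log(em)\}$. It therefore suffices to prove $GE\ge ch^{-3/2}\rho_2(m,N)$ when $\bD\le h\le\sqrt N/16$.

Let $D_0=D$ if $D\ge2$, and $D_0=0$ if $D=1$. Put $n=2(h-D_0)$. Split $[0,\frac13]$ into $n$ intervals $I_1,\dots,I_n$ of equal length. Define
\[
\phi_r(y)=\dist(y_1,\R\setminus I_r),\qquad Z_r=\frac1N\sum_j\phi_r(X_j),
\]
where $y_1$ is the first coordinate of $y$. Let
\[
\Phi^{(1)}(x,y)=\begin{cases}(\phi_1(y),\dots,\phi_{n/2}(y)),&x\in[0,\frac13]^D,\\(\phi_{n/2+1}(y),\dots,\phi_n(y)),&x\in[\frac23,1]^D.\end{cases}
\]
This map is $1$-Lipschitz on $\chi^2$, because $0\le\phi_r\le\frac16$ and the two cubes are at distance $\frac13$. Extend each coordinate to a $1$-Lipschitz function $\R^{2D}\to[0,1]$. Let $\Psi^{(1)}(x,b)=(x,b)$ if $D\ge2$, and $\Psi^{(1)}(x,b)=b$ if $D=1$. If $n=0$, the first layer simply keeps $x$, and the statements about the $Z_r$ below are vacuous.

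Thus $\ff_i^{(1)}\in\R^h$ consists of one half of $(Z_1,\dots,Z_n)$, together with $X_i$ if $D\ge2$. Let $S\subset\R^{2h}$ be the set of all pairs $(\ff_i^{(1)},\ff_j^{(1)})$ that occur in the training graphs. Then $|S|\le mN^2$, and $|S|\le4m$ if $D=1$. In both cases,
\begin{equation}\label{eq:S}
|S|\,N^{-D_0}\le4m/N^{\bD-2}.
\end{equation}
For $\delta\in(0,1]$, take $\Phi^{(2)}=\min\{\delta,\dist(\cdot,S)\}$ and $\Psi^{(2)}(a,b)=b$. Then $R_{\rm emp}=0$. By exchangeability of the nodes of a fresh graph,
\begin{equation}\label{eq:Rexp}
R_{\rm exp}\ge\frac\delta2\,\PP\Big(\dist\big((\ff_1^{(1)},\ff_2^{(1)}),S\big)\ge\delta\Big).
\end{equation}

Let $\mathcal A$ be the event that $X_1$ and $X_2$ lie in different cubes, and that each $I_r$ contains the first coordinate of at least $N/(8n)$ of the points $X_3,\dots,X_N$. Each of these counts is binomial with mean $(N-2)/(2n)\ge N/(4n)$. By Chebyshev's inequality and independence,
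\[
\PP(\mathcal A)\ge\frac12\Big(1-\frac{16n^2}N\Big)\ge\frac38 .
\]
On $\mathcal A$, the pair $(\ff_1^{(1)},\ff_2^{(1)})$ contains all of $Z_1,\dots,Z_n$.

Condition on $X_1$, $X_2$, and on which interval, if any, contains the first coordinate of each other point. This determines whether $\mathcal A$ occurs. The $Z_r$ are now independent, and each is a constant plus a sum of independent variables that are uniform on $[0,1/(6nN)]$. A sum of $k$ independent uniform variables on $[0,1]$ has density at most $C/\sqrt k$, as follows from Fourier inversion for $k\ge2$. So, on $\mathcal A$, each $Z_r$ has conditional density at most $Cn^{3/2}\sqrt N$. For every $z\in\R^{2h}$ we obtain
\[
\PP\Big(\mathcal A,\ \big\|(\ff_1^{(1)},\ff_2^{(1)})-z\big\|_\infty<\delta\Big)\le(6\delta)^{2D_0}\big(Cn^{3/2}\sqrt N\delta\big)^n\le N^{-D_0}\big(C_0h^{3/2}\sqrt N\delta\big)^{2h},
\]
with an absolute constant $C_0\ge1$.

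Choose $\delta=\rho_2(m,N)/(4C_0h^{3/2})$. By \eqref{eq:S}, the sum of these probabilities over $z\in S$ is at most $4\cdot4^{-2h}\le\frac18$. The probability in \eqref{eq:Rexp} is therefore at least $\frac14$, and $GE\ge\delta/8$.\qed

\section{Background in Random Processes}\label{app:back}

We use the following standard facts; see \cite{BLM13,Ver18}. Norms and Gaussian widths are normalized as in Appendix \ref{app:not}.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Bounded differences.} Let $Y$ be a function of $n$ independent variables that changes by at most $c$ when one of them changes. Then $\E e^{t(Y-\E Y)}\le e^{t^2nc^2/8}$ for $t\in\R$, and $\PP(Y-\E Y\ge x)\le e^{-2x^2/(nc^2)}$ for $x\ge0$.
\item \emph{Maximal inequality.} For random variables $Y_1,\dots,Y_R$ and $t>0$,
\[
\E\max_rY_r\le t^{-1}\big(\log R+\max_r\log\E e^{tY_r}\big).
\]
\item \emph{Unions of subspaces.} If $A$ lies in a union of $R$ subspaces of dimension at most $k$, and $\|v\|_2\le r$ for all $v\in A$, then $w(A)\le r(\sqrt k+\sqrt{2\log R})$. This follows from (F2) and Gaussian concentration for the norm of a projection.
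\item \emph{Sudakov's inequality.} For every integer $k\ge0$, a bounded set $A\subset\R^m$ can be covered by $2^k$ closed $\|\cdot\|_2$-balls of radius $Cw(A)/\sqrt{k+1}$, where $C$ is an absolute constant.
\item \emph{Symmetrization.} For independent samples $\mathbf x^g$, a class of functions $F$, and independent uniform signs $\epsilon_g$,
\[
\E\sup_F\Big|\sum_g\big(F(\mathbf x^g)-\E F(\mathbf x^g)\big)\Big|\le2\,\E\sup_F\Big|\sum_g\epsilon_gF(\mathbf x^g)\Big|.
\]
Moreover, $\E_\epsilon\sup_{v\in A}|\sum_g\epsilon_gv_g|\le\sqrt{\pi m/2}\;w(A)$ for bounded $A\subset\R^m$.
\item \emph{Efron--Stein inequality.} Let $Y$ be a square-integrable function of independent variables, and let $Y^{(g)}$ be obtained by resampling the $g$-th one. Then $\operatorname{Var}Y\le\frac12\sum_g\E(Y-Y^{(g)})^2$.
\end{enumerate}

\end{document}
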